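# The Price of Set-Driven Inductive Inference in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain showed that a strong monotonic learner can be made independent of the order of its data if it may search forever, but not if it must halt. We ask what order independence costs in polynomial time. Every polynomial-time learner that makes at most $m$ mistakes can be converted, using one random string drawn in advance, into a set-driven learner whose running time has exponent $O(\kappa)$ and which makes $2^{O(\sqrt{m/\kappa}\,\log m)}\log\log s$ mistakes on $s$ examples. Conversely, every black-box conversion with exponent $\kappa\le m/18$ makes $2^{\Omega(\sqrt{m/\kappa})}\log\log s$ mistakes, even when the given learner is strong monotonic. If exponentially secure pseudorandom generators exist, then the factor $2^{\Omega(\sqrt{m/\kappa})}$ is unavoidable for all conversions.

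## 1 Introduction

A machine that learns a formal language receives its data one item at a time and revises its conjecture as it goes [Gol67]. The items may come in any order, so one would like the conjecture to depend only on the set of items received. Machines with this property are called set-driven [WC80].

Set-drivenness restricts identification in the limit [SR84, Ful90]. Kinber and Stephan [KS95] asked whether it is harmless for classes that have a strong monotonic learner, that is, one whose conjectures only grow. Jain [Jai97] found that the answer turns on time. A set-driven replacement always exists if it may search forever on some inputs, but need not exist if it must halt. Other work has mapped the relations between set-drivenness and further constraints at the level of computability [LZ96, KP16, DK20]. Lee and Toner [LT26] characterize order invariance for a family of gradient learners.

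This leaves open the quantitative question behind Jain's theorem. How much does an efficient learner lose when it must forget the order of its data and remain efficient? Following Littlestone [Lit88] and Pitt [Pit89], we count prediction mistakes.

Suppose $\mathbf M$ runs in polynomial time and makes at most $m$ mistakes. Let $n$ be the length of the strings and $s$ the number of distinct examples. There are two obvious ways to make $\mathbf M$ set-driven. Running it on the sorted data is fast but loses the mistake bound, since each new example may alter the whole run. Trying all sequences of up to $m$ examples keeps the bound but takes time about $s^m$. Littlestone's standard optimal algorithm is also set-driven, but is not efficient in general.

We determine the trade-off between time and mistakes, up to a factor $\log m$ in the exponent.

* A black-box conversion running in time $(n+s)^\kappa$, with $\kappa\le m/18$, makes $2^{\Omega(\sqrt{m/\kappa})}\log\log s$ mistakes in the worst case. This is unconditional and holds for strong monotonic $\mathbf M$ (Theorem 6).
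* Every $\mathbf M$, monotonic or not, has a set-driven replacement that runs in time $(n+s)^{O(\kappa)}$ and makes at most $(14m)^{7\lceil\sqrt{m/\kappa}\rceil}\log\log s$ mistakes (Theorem 9). This is our main result.
* If exponentially secure pseudorandom generators exist, then a lower bound of $2^{\Omega(\sqrt{m/\kappa})}$ holds without oracles (Theorem 13).

Thus at a fixed polynomial running time the price of set-drivenness is subexponential in $m$. For black-box conversions it cannot be bounded in terms of $m$ alone, and it grows with the data exactly as $\log\log s$. We know of no earlier general trade-off for this problem.

The upper bound rests on a bounded potential function of the data set that increases with every mistake. Its definition borrows the reweighting idea of Clarkson [Cla95] and of boosting [Fre95]. Its evaluation uses a Bernoulli factory [KO94, Men19]. Theorem 13 uses Naor's commitments [Nao91] and Yao's garbled circuits [Yao86]. Cryptographic separations between mistake-bounded learning and other models appear in [Blu94, BCD24].

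Section 2 fixes the model, and Section 3 contains the three theorems.

## 2 Preliminaries

Logarithms are to base 2 unless a base is shown. Languages are subsets of $\{0,1\}^n$, and a class may contain languages for many values of $n$. An *example* is a pair $e=(x,y)$ with $x\in\{0,1\}^n$ and $y\in\{0,1\}$. It is *consistent* with $L$ if $y=1$ exactly when $x\in L$.

We let $\sigma,\tau,\alpha$ range over finite sequences of examples and $S$ over finite sets of examples. These are consistent with $L$ if all their members are. The initial segment of $\sigma$ of length $t$ is $\sigma[t]$, the next entry is $\sigma(t)$, and $\mathrm{content}(\sigma)$ is the set of entries.

A *learning machine* $\mathbf M$ maps a sequence $\sigma$ and a string $x$ to a prediction $\mathbf M(\sigma,x)\in\{0,1\}$. Its *conjecture* on $\sigma$ is $W_{\mathbf M(\sigma)}=\{x\mid \mathbf M(\sigma,x)=1\}$. A conjecture *errs* on an example that is not consistent with it. Polynomial time means polynomial in $n+|\sigma|$ on all inputs.

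**Definition 1** [Lit88] A *mistake* of $\mathbf M$ on $\sigma$ is a position $t$ such that $W_{\mathbf M(\sigma[t])}$ errs on $\sigma(t)$. $\mathbf M$ has *mistake bound* $m$ on $L$ if it makes at most $m$ mistakes on every sequence consistent with $L$. It has mistake bound $m=m(n)$ on a class if it has this bound on each member. We assume that $m(n)$ is computable in time polynomial in $n$.

**Definition 2** [Jan90] $\mathbf M$ is *strong monotonic* if $W_{\mathbf M(\sigma)}\subseteq W_{\mathbf M(\tau)}$ whenever $\tau$ extends $\sigma$.

If a strong monotonic $\mathbf M$ has a mistake bound on $L$, then $W_{\mathbf M(\sigma)}\subseteq L$ for all $\sigma$ consistent with $L$. Otherwise one negative example, repeated, would cause arbitrarily many mistakes.

**Definition 3** [WC80] $\mathbf M$ is *set-driven* if $\mathbf M(\sigma,x)$ depends only on $\mathrm{content}(\sigma)$ and $x$. We then write $\mathbf M(S,x)$ and present $S$ as a sorted list. A randomized machine is set-driven if it is so for each value of its random string.

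The sequences in our lower bounds have no repetitions. These bounds therefore also cover machines that are told how often each example has occurred.

**Definition 4** A sequence $\tau$ is a *chain* for $\mathbf M$ if every position of $\tau$ is a mistake of $\mathbf M$.

If $\mathbf M$ has mistake bound $m$ on $L$, then chains consistent with $L$ have length at most $m$. The slow conversion mentioned in the introduction predicts $\mathbf M(\tau,x)$, where $\tau$ is the lexicographically first among the longest chains with entries in $S$. Each of its mistakes produces a longer chain, so it makes at most $m$ mistakes.

We need one known fact about coins. The *bias* of a coin is its probability of heads.

**Lemma 5** (see [Men19]) *Let $E\ge2$ be an integer. From independent tosses of a coin of unknown bias $p>0$ one can produce one toss of bias $p^{1/E}$, using at most $1/p$ tosses in expectation.*

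PROOF. Put $a=1/E$. In round $i=1,2,\dots$, toss the coin. On heads, output heads. On tails, output tails with probability $a/i$, and otherwise continue. The procedure stops no later than the first head. By the binomial series, it outputs tails with probability
$$\sum_{i\ge1}(1-p)^i\,\frac ai\prod_{1\le j<i}\Bigl(1-\frac aj\Bigr)=1-p^a .$$
∎

## 3 Results

### 3.1 Set-driven learning by black-box conversion

A black-box conversion may evaluate the given machine but has no other information about it. We model this by an oracle machine $\mathbf M$, and give the set-driven machine the same oracle.

**Theorem 6** *Let $\kappa\ge1$ and $m\ge18\kappa$ be integers. There is a polynomial-time oracle machine $\mathbf M$ with the following property. For arbitrarily large $s$ there are $n$ and a distribution on triples $(O,L,\sigma)$, where $O$ is an oracle, $L\subseteq\{0,1\}^n$, and $\sigma$ consists of $s$ distinct examples consistent with $L$, such that:*

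*(a) $\mathbf M^O$ is always strong monotonic and has mistake bound $m$ on $L$.*

*(b) Every randomized set-driven machine that makes at most $(n+|S|)^\kappa$ queries to $O$ on input $(S,x)$ makes, in expectation, at least*
$$2^{\sqrt{m/(2\kappa)}-7}\,\log\log s$$
*mistakes on $\sigma$.*

PROOF. The idea is to bury old examples among many new ones that cannot be told apart from them. Put
$$d=\lfloor\sqrt{m/(2\kappa)}\rfloor-2\ge1,\qquad k=2\kappa(d+3),\qquad R_j=2^{2^j}.$$
Let $P$ be large and put $n=k2^P$, so that $2^n=R_P^k$.

Take an ordered tree whose root has $P$ children. The $j$-th child is the top of a complete binary tree of height $d$, called *phase* $j$. Each node $u$ other than the root owns a *block* $\mathrm{Blk}(u)$ of positions. For $u$ of height $h$ in phase $j$, the block has $R_j^{h+1}$ positions if $u$ is the top of the phase or a right child within it. Otherwise the block is empty. Each leaf owns one further position, its *probe*.

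Order the positions by a preorder traversal, placing each probe just after the block of its leaf. Let $s$ be the number of positions. Let $\mathrm{Sub}(u)$ be the set of positions owned by $u$ and its descendants. Let $\mathrm{Old}(u)$ be the union of $\mathrm{Sub}(u')$ over the earlier siblings $u'$ of $u$.

For $u$ of height $h$ in phase $j$, the size $l_h$ of $\mathrm{Sub}(u)-\mathrm{Blk}(u)$ satisfies $l_0=1$ and $l_h=2l_{h-1}+R_j^h$. Hence $l_h\le2R_j^h$. By induction, the first $j$ phases have at most $2R_j^{d+1}$ positions, because the first $j-1$ have at most $2R_{j-1}^{d+1}\le2R_j^d$. Consequently every $u$ in phase $j$ satisfies
$$|\mathrm{Old}(u)|\le(2/R_j)\,|\mathrm{Blk}(u)|.\tag{1}$$

Assign distinct strings of length $n$ to the positions uniformly at random, and identify each position with its string. Put each of these strings into $L$ independently with probability $1/2$. Let $\sigma$ list them in order, with their labels.

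Every set $A$ of strings *marks* the root. It marks another node $u$ if it marks the parent of $u$ and
$$|A\cap(\mathrm{Old}(u)\cup\mathrm{Sub}(u))|\ge k\quad\text{and}\quad A\cap\mathrm{Sub}(u)\ne\emptyset .$$
If $A$ marks two siblings, let $\mathrm{cl}(A)=\{0,1\}^n$. Otherwise let $\mathrm{cl}(A)$ be the union of $\mathrm{Old}(u)\cup\mathrm{Blk}(u)$ over the marked nodes $u$ other than the root. For $|A|\le m$, the oracle answers $O(A,z)=1$ exactly when $z\in L\cap\mathrm{cl}(A)$. It answers all other queries by 0.

$\mathbf M$ collects in $A$ the strings of the first $m$ positive examples on which it errs. It conjectures $A\cup\{z\mid O(A,z)=1\}$.

**Claim 7** *Property (a) holds.*

PROOF. The set $\mathrm{cl}(A)$ grows with $A$, so $\mathbf M^O$ is strong monotonic. On data consistent with $L$ it errs only on members of $L$, and it never errs once two siblings are marked. Until then, the marked nodes form a path from the root to some node $v$. A mistake $x$ lies outside $A\cup\mathrm{cl}(A)$, which leaves three cases.

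Case 1: $x\in\mathrm{Sub}(u')$ for a later sibling $u'$ of a marked node. Then $A\cup\{x\}$ marks $u'$, so this is the last mistake.

Case 2: $v$ is a leaf and $x$ is its probe. This happens at most once.

Case 3: $x\in\mathrm{Sub}(u)$ for a child $u$ of $v$. After at most $k$ such mistakes, the last child of $v$ whose subtree meets $A$ is marked. This case therefore occurs at most $k(d+1)$ times.

The total is at most $k(d+1)+2\le2\kappa(d+2)^2\le m$. □

**Claim 8** *For large $P$, a machine as in (b) errs with probability at least $1/4$ on each probe in each phase $j>P/2$.*

PROOF. Write $R=R_j$. For large $P$ we have $R\ge\max(n,4m^2)$. Let $x$ be the probe, and let $u_0,\dots,u_d$ be the path from the top of the phase to its leaf. The strings preceding $x$ are partitioned into the sets $C_i=\mathrm{Old}(u_i)\cup\mathrm{Blk}(u_i)$. When predicting the label of $x$, the machine makes at most $Q=R^{\kappa(d+2)}$ queries.

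Condition on $x$, the sets $C_i$, the labels of their members, and the machine's random string. This fixes its input. Each $\mathrm{Old}(u_i)$ is still a uniformly random subset of $C_i$ of the prescribed size. The strings after $x$ form a uniformly random set of unused strings, and the label of $x$ is a fair bit.

Call a query $(A,z)$ with $|A|\le m$ *bad* if $A$ contains a string that comes after $x$, or if $|A\cap\mathrm{Old}(u_i)|\ge k$ for some $i$. A query that is not bad marks no sibling of any $u_i$. It marks $u_i$ exactly when it marks the parent of $u_i$ and
$$|A\cap(C_i\cup\dots\cup C_d\cup\{x\})|\ge k.$$
Its closure is the union of the corresponding sets $C_i$, so its answer is determined by the conditioning. Let $O^*$ be the oracle that uses this rule on bad queries too.

Run the machine with $O^*$. Its queries and its prediction are now fixed, so the prediction is wrong with probability $1/2$. The run with $O$ is identical unless one of these queries is bad. By (1), the probability of that event is at most
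$$Q(d+1)\Bigl(\frac{2m}{R}\Bigr)^k+Q\,\frac{ms}{2^n-s}\ \le\ \frac{d+1}{R}+\frac{2m}{R_P^2}\ \le\ \frac14 .$$
Here we used $2m/R\le R^{-1/2}$ and $Qs\le R_P^{2\kappa(d+2)}\le2^n/R_P^2$. □

There are at least $2^dP/2$ such probes, and $\log\log s\le P+\log(d+2)\le2P$. The expected number of mistakes is therefore at least $2^{d-4}\log\log s$. This gives (b). ∎

### 3.2 Set-driven learning in polynomial time

**Theorem 9** *Let $\mathbf M$ run in polynomial time and have mistake bound $m$ on a class $\mathcal L$. Let $\kappa$ be an integer with $1\le\kappa\le m$. There is a set-driven machine $\mathbf M'_\rho$, which reads a random string $\rho$ and uses $\mathbf M$ only as a black box, with running time $(n+|S|)^{O(\kappa)}$. For each $n$, with probability at least $1-2^{-n}$ over $\rho$, the following hold simultaneously for all $L\subseteq\{0,1\}^n$ in $\mathcal L$ and all $\sigma$ consistent with $L$.*

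*(a) If $\sigma$ has at most $s$ distinct entries, where $s\ge16$, then the number of mistakes of $\mathbf M'_\rho$ on $\sigma$ is at most*
$$(14m)^{7\lceil\sqrt{m/\kappa}\rceil}\,\log\log s .$$

*(b) If $\mathbf M$ is strong monotonic, then $W_{\mathbf M'_\rho(\sigma)}\subseteq L$.*

The constant in $O(\kappa)$ depends only on the time bound of $\mathbf M$. Once $\rho$ is fixed, $\mathbf M'_\rho$ is deterministic and total, and $\sigma$ may even depend on $\rho$. By (b), in the strong monotonic case positive data suffice, as they do in [Jai97].

PROOF. Put
$$D=\lceil\sqrt{m/\kappa}\rceil,\quad B=\kappa D,\quad H=5D+1,\quad E=3B+1,\quad\delta=(2E)^{-H}.$$
Then $BD\ge m$ and $B\le2m$. For now, fix a power of two $r\ge16$ and put $\theta=2r^2$. We consider only sets $S$ with $|S|\le r^D$. They need not be consistent with any language.

We shall define a potential $\varphi(S)\in[0,1]$ that never decreases as $S$ grows. For every new string, one of its two labels will raise the potential appreciably, and $\mathbf M'$ will predict the other label.

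The potential is defined on a tree of chains cut into pieces of length at most $B$. A piece of full length uses up much of the mistake bound of $\mathbf M$. A shorter piece typically ends in a conjecture with few errors, and we add this conjecture to a committee.

Formally, a *state* of depth $i\le H$ is a list $q=(\alpha_1,\dots,\alpha_i)$ of possibly empty sequences, each of length at most $B$, whose concatenation $\tau_q$ is a chain. Its *committee* lists the conjectures $W_{\mathbf M(\alpha_1\cdots\alpha_j)}$ for those $j$ with $|\alpha_j|<B$. Let $c(q)$ be the length of this list. Let $\mathrm{err}_q(e)$ be the number of its entries that err on $e$. Define
$$w_q(e)=2^{-c(q)}\,r^{\mathrm{err}_q(e)-D},\qquad
\mathrm{load}(q,S)=2^{-c(q)}\Bigl(1+r^{-D}\sum_{e\in S}\bigl(r^{\mathrm{err}_q(e)}-1\bigr)\Bigr).$$
Since $|S|\le r^D$, we have $\sum_{e\in S}w_q(e)\le\mathrm{load}(q,S)$. Call $q$ *alive* for $S$ if $\mathrm{load}(q,S)\le1$, and *dead* otherwise. The empty state is always alive. A dead state stays dead when $S$ grows.

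Let $q$ have depth less than $H$. A *move* from $q$ in $S$ is a sequence $\alpha$ of at most $B$ members of $S$ such that $\tau_q\alpha$ is a chain. Appending $\alpha$ to the list $q$ gives a state $q\alpha$. The *weight* of the move is
$$\mathrm{wt}_q(\alpha)=\prod_{t<|\alpha|}\theta\,w_q(\alpha(t)),$$
which does not depend on $S$. Let $Z(q,S)$ be the total weight of the moves from $q$ in $S$.

**Lemma 10** *Let $q$ have depth less than $H$ and be alive for $S$. Then $1\le Z(q,S)\le r^{3B}$. The moves that lead to dead states have total weight at most $Z(q,S)/(2r)$.*

PROOF. The empty move has weight 1, and the moves of length $j$ have total weight at most $\theta^j$. Also $\sum_{j\le B}\theta^j\le2\theta^B\le r^{3B}$.

A move of length $B$ leaves the load unchanged. Suppose $|\alpha|<B$. Let $\varepsilon$ be the sum of $w_q(e)$ over those $e\in S$ on which $W_{\mathbf M(\tau_q\alpha)}$ errs. Then
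$$\mathrm{load}(q\alpha,S)=\tfrac12\bigl(\mathrm{load}(q,S)+(r-1)\varepsilon\bigr).$$
If $q\alpha$ is dead, it follows that $\varepsilon>1/r$. For each of these examples $e$, the sequence $\alpha e$ is also a move from $q$. Together these moves have weight $\theta\varepsilon\,\mathrm{wt}_q(\alpha)>2r\,\mathrm{wt}_q(\alpha)$. Different $\alpha$ give disjoint sets of moves $\alpha e$, so summing over $\alpha$ proves the lemma. □

Define, by downward recursion on the depth,
$$Y(q,S)=\begin{cases}
r,&\text{if $q$ is dead for $S$;}\\
1,&\text{if $q$ is alive and has depth $H$;}\\
\Bigl(\sum_\alpha\mathrm{wt}_q(\alpha)\,Y(q\alpha,S)\Bigr)^{1/E},&\text{otherwise,}
\end{cases}$$
where $\alpha$ ranges over the moves from $q$ in $S$. By Lemma 10 and induction, $1\le Y(q,S)\le r$. A second induction shows that $Y(q,S)$ never decreases when $S$ grows. Put $\varphi(q,S)=\log_rY(q,S)\in[0,1]$, and write $\varphi(S)$ for its value at the empty state.

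**Lemma 11** *Let $S$ be consistent with a member of $\mathcal L$, let $|S|<r^D$, and let $x$ not occur in $S$. Put $S_y=S\cup\{(x,y)\}$. Then*
$$\varphi(S_0)+\varphi(S_1)-2\varphi(S)\ge\delta .$$

PROOF. Put $g_y(q)=\varphi(q,S_y)-\varphi(q,S)\ge0$. We show that
$$g_0(q)+g_1(q)\ge(2E)^{i-H}$$
for every state $q$ of depth $i$ that has entries in $S$ and is alive for $S$. The proof is by downward induction on $i$.

Case 1: $i=H$. The chain $\tau_q$ has length at most $m\le BD$, so at most $D$ of its pieces have length $B$. Thus $c=c(q)>4D$. For some $y$, at least half of the committee errs on $(x,y)$. As $r\ge16$,
$$\mathrm{load}(q,S_y)\ge w_q((x,y))\ge2^{-c}r^{c/2-D}\ge r^{c/4-D}>1 .$$
So $q$ is dead for $S_y$, and $g_y(q)=1$.

Case 2: $i<H$. Give each move $\alpha$ from $q$ in $S$ the probability
$$\nu(\alpha)=\mathrm{wt}_q(\alpha)\,Y(q\alpha,S)\big/Y(q,S)^E .$$
The denominator is at least $Z(q,S)$. By Lemma 10, the moves leading to states that are dead for $S$ have total probability at most $1/2$.

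For each $y$, summing only over the moves in $S$, we have
$$Y(q,S_y)^E\ge\sum_\alpha\mathrm{wt}_q(\alpha)\,Y(q\alpha,S_y).$$
If $q$ is alive for $S_y$, this follows from the definition. If $q$ is dead for $S_y$, it holds because $r^E\ge rZ(q,S)$. Divide by $Y(q,S)^E$ and use the concavity of the logarithm:
$$E\,g_y(q)\ \ge\ \log_r\sum_\alpha\nu(\alpha)\,r^{g_y(q\alpha)}\ \ge\ \sum_\alpha\nu(\alpha)\,g_y(q\alpha).$$
Add these inequalities for $y=0,1$, and apply the induction hypothesis to those $q\alpha$ that are alive for $S$. This gives $E(g_0(q)+g_1(q))\ge\frac12(2E)^{i+1-H}$, as required. □

The tree of states is too large to enumerate, so we evaluate $Y$ by tossing coins.

A *trial* at an alive state $q$ of depth less than $H$ proceeds as follows. Choose $j\in\{0,\dots,B\}$ with probability $\theta^j/r^{3B}$. Then draw $j$ examples independently, each equal to $e\in S$ with probability $w_q(e)$. In each of these choices the leftover probability makes the trial fail. The trial also fails if the resulting sequence is not a move. Thus it returns each move $\alpha$ with probability exactly $\mathrm{wt}_q(\alpha)/r^{3B}$.

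**Lemma 12** *One can toss a coin of bias $Y(q,S)/r$ using, in expectation, at most $r^{3B+H+1}$ trials and computations of a load.*

PROOF. Compute the load of $q$. If $q$ is dead, output heads. If it is alive and has depth $H$, output heads with probability $1/r$. Otherwise consider two auxiliary coins.

The first performs one trial and shows heads if it succeeds. Its bias is $z=Z(q,S)/r^{3B}\ge r^{-3B}$.

The second repeats trials until it obtains a move $\alpha$, and then recursively tosses the coin for $q\alpha$. Its bias is
$$p=\frac{\sum_\alpha\mathrm{wt}_q(\alpha)\,Y(q\alpha,S)}{r\,Z(q,S)}\ge\frac1r .$$

We have $zp=(Y(q,S)/r)^E$. Apply Lemma 5 to the two coins separately, and output heads if both results are heads. This has the required bias.

Only the second coin recurses, and it is tossed at most $r$ times in expectation. Let $N_i$ be the largest expected cost at depth $i$. Then $N_H=1$, and Wald's identity gives
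$$N_i\le1+r^{3B}+r\,(r^{3B}+N_{i+1}).$$
Hence $N_i\le r^{3B+H+1}$ for all $i$. □

We now let $r$ depend on the size of the data and define the machine.

Begin $\mathbf M'_\rho(S,x)$

1. If $x$ occurs in $S$, output its label (the smaller one, if it has two).
2. If $|S|<1/\delta$, output 0.
3. Let $r$ be the least number of the form $2^{2^j}$, $j\ge2$, with $r^D>|S|$.
4. Using Lemma 12 and the bits of $\rho$, estimate $\varphi(S_0)$ and $\varphi(S_1)$, each to within $\delta/8$.
5. Output the $y$ with the smaller estimate, and 0 in case of a tie.

End $\mathbf M'_\rho(S,x)$

For each $\rho$ this machine is set-driven. We check its running time first.

If step 3 is reached, then $|S|\ge1/\delta\ge\max(16^D,BH)$. By the choice of $r$, this gives $r^D\le|S|^2$. Since $3B+H+1\le(3\kappa+7)D$, one toss costs at most $|S|^{6\kappa+14}$ trials and load computations in expectation. Each of these takes time polynomial in $n+|S|$, because $\mathbf M$ is run only on sequences of length at most $BH$.

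The bias of the coin for the empty state and $S_y$ lies in $[1/r,1]$, and $\varphi(S_y)=1+\log_r(\text{bias})$. It suffices to estimate the bias to within $\delta/(8r)$ by a number in this interval. By Chebyshev's inequality, $O(r^2/\delta^2)=|S|^{O(1)}$ tosses do so with probability at least $7/8$. Stop the computation, returning 0, when it exceeds eight times the bound on its expected time. The estimate of $\varphi(S_y)$ is then accurate with probability at least $3/4$.

Put $t=|S_y|$, which determines $r$. The median of $O(nt)$ independent estimates is inaccurate with probability at most $2^{-(n+2)t-n}$. There are at most $2^{(n+1)t}$ sets of $t$ examples. Summing over $t$, with probability at least $1-2^{-n}$ the string $\rho$ makes step 4 accurate on every input. The total time is $(n+|S|)^{O(\kappa)}$. Fix such a $\rho$.

For (a), step 1 causes no mistakes and step 2 causes at most $1/\delta$. Suppose step 5 errs and the true label is $y$. Then $\varphi(S_y)\ge\varphi(S_{1-y})-\delta/4$, so Lemma 11 gives
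$$\varphi(S_y)-\varphi(S)\ge\delta/4 .$$
While $r$ is unchanged, $\varphi$ never decreases and stays in $[0,1]$. Each value of $r$ therefore accounts for at most $4/\delta$ mistakes. Since $16\le r\le s^2$, at most $\log\log s$ values occur. As $2E\le14m$, the total is at most
$$5(2E)^H\log\log s\le(14m)^{7D}\log\log s .$$

For (b), let $S$ be consistent with $L$ and let $x\notin L$. Steps 1 and 2 can only output 0, so suppose step 3 is reached. No conjecture of $\mathbf M$ on data consistent with $L$ errs on $(x,0)$. Hence adding $(x,0)$ to $S$ creates no new move and changes no load, for any state with entries in $S$. So $\varphi(S_0)=\varphi(S)$. By Lemma 11, $\varphi(S_1)\ge\varphi(S_0)+\delta$, and step 5 outputs 0. ∎

### 3.3 Set-driven learning without oracles

A conversion might do better by inspecting the program of $\mathbf M$. We show that, under a cryptographic assumption, it still pays the factor $2^{\Omega(\sqrt{m/\kappa})}$.

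A polynomial-time map $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ is an *exponentially secure generator* if, for some $\epsilon>0$ and all large $\lambda$, no circuit of size $2^{\epsilon\lambda}$ distinguishes its output from uniform with advantage $2^{-\epsilon\lambda}$. The usual iteration stretches the output to any length $N$. It costs a factor $N$ in the advantage and an additive $\mathrm{poly}(N,\lambda)$ in the size. We write $G(a)$ for the stretched output of the length required.

**Theorem 13** *Suppose an exponentially secure generator exists. Then there is a constant $c$ such that for every integer $\kappa\ge1$ some class $\mathcal L$ has the following properties, for all large $d$ and $n=2^{3d}$.*

*(a) A polynomial-time strong monotonic machine has mistake bound $m=4c\kappa d^2$ on $\mathcal L$.*

*(b) Every set-driven machine computed by randomized circuits of size $(n+|S|)^\kappa$ makes at least $2^{d-2}=2^{\Omega(\sqrt{m/\kappa})}$ expected mistakes on some sequence consistent with a member of $\mathcal L$.*

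PROOF. Let $c$ be a large integer depending on $\epsilon$. Put $\lambda=c\kappa d^2$, $k=2\lambda/d$ and $F=\mathrm{GF}(2^d)$. Below, a *polynomial* has degree less than $k$ over $F$, and is identified with its $2\lambda$ coefficient bits.

Choose $R\in\mathrm{GF}(2^{4\lambda})$ at random. Following [Nao91], a *box* containing a string $z$ is
$$\bigl(G(b)+R\cdot a,\ \ G(a)\oplus z\bigr),$$
where $a,b\in\{0,1\}^\lambda$ are random and $a$ is padded with zeros in the product. An *opener* is any pair $(a',b')$ that reproduces the first component.

An opener with $a'\ne a$ forces $R=(G(b)-G(b'))/(a'-a)$. So for all but $2^{3\lambda}$ values of $R$, every opener of every box reveals the true content. Call such values *binding*. If $a$ and $b$ are used nowhere else, the box is indistinguishable from a uniform string: replace first $G(b)$ and then $G(a)$ by uniform strings.

**Claim 14** *Given $R$, a string $C$ of the shape of a box, and $K\in\{0,1\}^\lambda$, one can efficiently sample a string $\Gamma$ and shares $z(\ell,y)$, for $\ell,y\in F$, each of length $\mathrm{poly}(\lambda)$, such that the following hold for every polynomial $f$.*

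*(i) If $f$ is not an opener of $C$, then $K$ is efficiently computable from $R,C,\Gamma,f$ and any $k$ shares $z(\ell,f(\ell))$ with distinct known $\ell$.*

*(ii) If $f$ is an opener of $C$, then $\Gamma$ together with all shares $z(\ell,f(\ell))$ is indistinguishable from a distribution that does not depend on $K$.*

PROOF. We garble [Yao86] a circuit of fan-in two that tests whether its input is an opener of $C$. Give each wire $\omega$ two random keys $X_\omega^0,X_\omega^1\in\{0,1\}^\lambda$, except that the output key for "no" is $K$. Consider a gate with input wires $\omega,\omega'$ and a pair of bits $a,a'$. The string $\Gamma$ contains the key for the resulting output value, masked by one segment of $G(X_\omega^a)$ and one segment of $G(X_{\omega'}^{a'})$. No segment is used twice.

Call the keys for the wire values on input $f$ *active*. From $\Gamma$, $f$ and the active input keys one computes all active keys.

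Each input wire $\omega$ reads a coefficient bit $\pi_\omega(f)$, and $\pi_\omega$ is additive. For each input wire $\omega$ and each bit position $i$ of its keys, put $\Delta=X_\omega^0[i]\oplus X_\omega^1[i]$. Choose a fresh random polynomial $g$ with $\pi_\omega(g)=X_\omega^0[i]$, and include $g(\ell)+\Delta y$ in the share $z(\ell,y)$.

For $y=f(\ell)$, these entries are the values of the polynomial $g+\Delta f$. This polynomial is uniform subject to $\pi_\omega(g+\Delta f)$ being bit $i$ of the active key. Hence any $k$ of these shares yield the active input keys by interpolation, which proves (i). Moreover, all of these shares can be sampled from the active input keys alone.

For (ii), sample them in this way. Go through the wires in topological order, and replace $G(X)$ by a uniform string for each inactive key $X$. Every entry of $\Gamma$ that contains $X$ involves an inactive key of an earlier wire, and so is already uniform. Thus $X$ occurs only as a seed, and the replacement is indistinguishable. The key $K$ is inactive, so in the end every entry containing it is uniform. □

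The *nodes* are the binary strings of lengths $1,\dots,d$. The *leaves* are those of length $d$. We identify leaves with elements of $F$ and order them lexicographically. A leaf $\ell$ is *below* each of its prefixes $\ell[i]$.

Choose a random bit $\beta_\ell$ for each leaf. Choose random $\mu,K_u,\mu_u\in\{0,1\}^\lambda$, with $u$ ranging over the nodes, subject to $\mu_u\oplus\mu_{u'}=\mu$ whenever $u,u'$ are siblings. The *table* $\Pi$ contains $R$, the string $G(\mu)\oplus(\beta_\ell)_\ell$, and the following for each node $u$:

* the string $G(K_u)\oplus(\beta_\ell)_{\ell\text{ below }u}$;
* a box $C_u$ containing $\mu_u$, whose original opener, not included in $\Pi$, is a polynomial $f_u$;
* the string $\Gamma_u$ of Claim 14 for $C_u$ and $K_u$;
* a box containing the share $z_u(\ell,y)$, for each $\ell$ below $u$ and each $y\in F$.

A *well-formed* string is a tuple $(\Pi,\ell,w,o)$, where $\ell$ is a leaf, $w\in F^d$, and $o$ lists an opener for the box of $z_{\ell[i]}(\ell,w_i)$ for each $i$. Its length is $2^{2d}\mathrm{poly}(\lambda)$, and we pad it to length $n$. Let $L$ consist of the well-formed strings with this table and with $\beta_\ell=1$. Let $\mathcal L$ consist of all languages obtained in this way with $R$ binding.

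**Claim 15** *Property (a) holds.*

PROOF. The machine starts with the empty conjecture and reads $\Pi$ from its first mistake. It keeps a growing set of leaves known to have $\beta_\ell=1$. It conjectures the well-formed strings with table $\Pi$ and one of these leaves. After each mistake on a positive example it adds the leaf of that example. The machine is thus strong monotonic, and its mistakes on data consistent with $L$ have distinct leaves.

When the number of mistakes below a node $u$ reaches $k$, the machine interpolates a polynomial $f$ through their points $(\ell,w_{|u|})$. If $f$ opens $C_u$, it obtains $\mu_u$, and we call $u$ *opened*. Otherwise it obtains $K_u$ by Claim 14(i), and with it every $\beta_\ell$ below $u$. If two siblings are opened, it obtains $\mu$ and every $\beta_\ell$.

Charge each mistake to the first node on its path that is not yet opened. Such a node exists because leaves are never opened. It has fewer than $k$ earlier mistakes below it, since otherwise the label would be known. So each node is charged at most $k$ times. Before the last mistake no two siblings are opened, so at most two nodes of each length are charged. The total is at most $2dk=m$. □

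**Claim 16** *Property (b) holds.*

PROOF. Let $x(\ell,w)$ be the well-formed string that uses the original openers. Call it *honest at level $i$* if $w_i=f_{\ell[i]}(\ell)$. Let $x_\ell$ be the string with leaf $\ell$ that is honest at every level. Let $S_\ell$ consist of the examples $(x(\ell',w),\beta_{\ell'})$ with $\ell'<\ell$ that are honest at every level $i$ with $\ell'[i]=\ell[i]$.

As $\ell$ increases, its common prefix with a fixed earlier leaf never gets longer. So $S_\ell\cup\{(x_\ell,\beta_\ell)\}$ is contained in the set for the next leaf. Hence there is a sequence without repetitions, of length at most $2^{d^2+d}$, in which the examples preceding $x_\ell$ are exactly $S_\ell$, for every $\ell$.

Fix $\ell$, and call its prefixes *path nodes*. The pair $(S_\ell,x_\ell)$ is computed from $\Pi$, the earlier labels, the $f_u$ of path nodes, and openers of share boxes. For a path node $u$, only boxes of the shares $z_u(\ell',f_u(\ell'))$ are opened. We alter the distribution of this pair in four steps.

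1. Replace $C_u$ by a uniform string for each $u$ off the path. Its opener is used nowhere else, since the sampler of Claim 14 does not need it.
2. The remaining $\mu_u$ include no two siblings, so they are independent of $\mu$. Replace $G(\mu)$ by a uniform string.
3. For each path node $u$, replace the boxes of all shares $z_u(\ell',y)$ with $y\ne f_u(\ell')$ by uniform strings. Then apply Claim 14(ii) to $\Gamma_u$ and the remaining shares.
4. For each path node $u$, the key $K_u$ now occurs only as a seed. Replace $G(K_u)$ by a uniform string.

After step 4 the pair is independent of $\beta_\ell$, so the machine errs with probability $1/2$.

These steps use the security of $G$ at most $2^{O(d)}$ times. Each distinguisher builds the pair, runs the machine, and compares the answer with $\beta_\ell$. Its size is $2^{O(\kappa d^2)}$, with an absolute constant in the exponent for large $d$. This is at most $2^{\epsilon\lambda}$ by the choice of $c$.

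In the original distribution the machine therefore errs on $x_\ell$ with probability at least $1/2-2^{O(d)-\epsilon\lambda}$. Conditioning on $R$ being binding changes this by at most $2^{-\lambda}$. Summing over the $2^d$ leaves gives at least $2^{d-2}$ expected mistakes. By averaging, some fixed language and sequence force this many. □

Claims 15 and 16 prove the theorem. ∎

## 4 Conclusion

Jain's theorem shows that the power of a set-driven machine depends on whether it must halt. For mistake-bounded learners we have measured how this power depends on the time allowed. With time exponent $\kappa$ well below $m$, a learner with $m$ mistakes can be made set-driven at a price of about $2^{\sqrt{m/\kappa}}\log\log s$ mistakes. Black-box conversions can avoid neither factor, even for strong monotonic learners. With time exponent of order $m$, the price disappears.

Three points remain open. The exponents in our upper and lower bounds differ by a factor of order $\log m$. The conversion uses a random string, and we have no unconditional way to remove it. Finally, the factor $\log\log s$ has been proved necessary only for black-box conversions.

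## References

[BCD24] M. Bun, A. Cohen, and R. Desai. Private PAC learning may be harder than online learning. arXiv:2402.11119, 2024.

[Blu94] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23:990–1000, 1994.

[Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[DK20] V. Doskoč and T. Kötzing. Mapping monotonic restrictions in inductive inference. arXiv:2010.09464, 2020.

[Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.

[Ful90] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[Jai97] S. Jain. Strong monotonic and set driven inductive inference. *Journal of Experimental and Theoretical Artificial Intelligence*, 9, 1997.

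[Jan90] K. P. Jantke. Monotonic and nonmonotonic inductive inference of functions and patterns. In *Nonmonotonic and Inductive Logic*, Lecture Notes in Computer Science 543, pages 161–177. Springer, 1990.

[KO94] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4:213–219, 1994.

[KP16] T. Kötzing and R. Palenta. A map of update constraints in inductive inference. *Theoretical Computer Science*, 650:4–24, 2016.

[KS95] E. Kinber and F. Stephan. Language learning from texts: Mindchanges, limited memory and monotonicity. *Information and Computation*, 123:224–241, 1995.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[LT26] T. Lee and W. Toner. Order-invariant online learning forces an exponential family. arXiv:2612.28764, 2026.

[LZ96] S. Lange and T. Zeugmann. Set-driven and rearrangement-independent learning of recursive languages. *Mathematical Systems Theory*, 29:599–634, 1996.

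[Men19] L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications*, 129:4366–4384, 2019.

[Nao91] M. Naor. Bit commitment using pseudorandomness. *Journal of Cryptology*, 4:151–158, 1991.

[Pit89] L. Pitt. Inductive inference, DFAs, and computational complexity. In *Analogical and Inductive Inference*, Lecture Notes in Computer Science 397, pages 18–44. Springer, 1989.

[SR84] G. Schäfer-Richter. *Über Eingabeabhängigkeit und Komplexität von Inferenzstrategien*. PhD thesis, RWTH Aachen, 1984.

[WC80] K. Wexler and P. Culicover. *Formal Principles of Language Acquisition*. MIT Press, 1980.

[Yao86] A. C. Yao. How to generate and exchange secrets. In *Proceedings of the 27th Symposium on Foundations of Computer Science*, pages 162–167, 1986.
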